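# The Limits of Error Estimation for Newton Sketch on Quadratics: Trading Sketch Rows for Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap error estimates for NEWTON SKETCH are computed from sketched Hessians and exact gradients, and their guarantee requires a sketch much larger than the effective dimension. We determine how accurate *any* method can be with this information when the sketch is smaller than the dimension. The objective is a ridge-regularized quadratic on $\mathbb R^d$ with Hessian spectrum in a known interval $[\gamma,\kappa\gamma]$. A procedure receives the initial gradient and a data-oblivious sketch with $t$ rows, and it may evaluate $r$ more gradients at adaptively chosen points. Fix $\kappa$, $r$ and $k\ge1$, and let $d^{1-1/k}\ll t\lesssim d^{1-1/(k+1)}$. We prove that the optimal worst-case relative error for the initial squared Newton decrement, with success probability tending to one, is exactly
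$$1\big/T_{2r+k+1}\big(\tfrac{\kappa+1}{\kappa-1}\big),$$
where $T_j$ is a Chebyshev polynomial. In the same setting, a sketch with $o(d)$ rows does not improve the worst-case accuracy of the Newton step in the Hessian norm.

## 1. Introduction

A randomized Newton method replaces the Hessian with a cheap random approximation, so its user needs a way to judge the resulting error. Chen & Lopes (2020) showed that resampling the rows of the sketch can do this for the Newton decrement, which controls the optimality gap. Their coverage bound is informative once the sketch size exceeds $(\mu^\gamma d^\gamma)^6$ by logarithmic factors, where $\mu^\gamma$ is the ridge coherence and $d^\gamma$ is the effective dimension.

It is natural to ask how small the sketch could be if the bootstrap were replaced by the best possible method. Lower bounds for estimation from independent samples do not answer this question. NEWTON SKETCH also computes an *exact* gradient at every iteration, at a point chosen after seeing the sketch. These two sources of information might reinforce each other.

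We show that they combine additively. Each exact gradient supplies two spectral moments of the Hessian, and a sketch with $d^{k/(k+1)}$ rows supplies $k$ more. For fixed parameters and at high confidence, no adaptive strategy has a better worst-case error than these moments provide.

### 1.1. Background and Setting

Let $C\in\mathbb R^{n\times d}$ with $n\ge d$, let $g\in\mathbb R^d$ be nonzero, and consider
$$f(w)=\tfrac12\|Cw\|^2+g^\top w+\tfrac\gamma2\|w\|^2 .$$
Up to an additive constant, this is ridge regression whenever $g$ lies in the row space of $C$. Write $\Sigma=C^\top C$ and $H=\Sigma+\gamma I$. The numbers $\gamma>0$ and $\kappa>1$ are known. We call $(C,g)$ an *admissible input* if
$$\|\Sigma\|\le\Lambda:=(\kappa-1)\gamma .$$
At the initial point $w_0=0$, the Newton step and squared decrement are
$$\Delta=H^{-1}g,\qquad \delta^2=g^\top H^{-1}g .$$

**The NEWTON SKETCH algorithm.** At iteration $j$, the method of Pilanci & Wainwright (2017) computes $g_j=\nabla f(w_j)$ and draws a sketching matrix $S_j$. It forms $\tilde H_j=(S_jC)^\top S_jC+\gamma I$ and moves along $-\tilde H_j^{-1}g_j$. Its approximation to $\delta_j^2=g_j^\top H^{-1}g_j$ is $\tilde\delta_j^2=g_j^\top\tilde H_j^{-1}g_j$.

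**General procedures.** An *$(r,t)$-procedure* is any randomized algorithm of the following form.

1. It draws a matrix $S\in\mathbb R^{t\times n}$ from any distribution that does not depend on the input, and observes $g$ and $SC$.
2. It evaluates $\nabla f$ at $r$ points, each of which may depend on everything seen so far. Equivalently, it makes $r$ adaptive products with $H$.
3. It returns a function of these observations.

Computation is unrestricted. The class contains $r$ iterations of NEWTON SKETCH with oblivious sketches, followed by the bootstrap of Chen & Lopes or any other post-processing. In that case $S$ stacks the matrices $S_j$, and $t$ is their total number of rows. Line search is included, since one product with $H$ determines both the variation of $f$ along the search direction and the next gradient.

### 1.2. Problem Formulation

**Error with respect to the Newton decrement.** We seek an output $\hat\delta^2$ such that
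$$|\hat\delta^2-\delta^2|\le\varepsilon\,\delta^2. \tag{1}$$
At every point $w_j$ where the gradient was evaluated,
$$2\big(f(w_j)-\min f\big)=\delta_j^2=\delta^2+(g+g_j)^\top w_j ,$$
and the last term is known. Hence (1) is equivalent to estimating $\delta_j^2$, or the signed error $\tilde\delta_j^2-\delta_j^2$, to within $\varepsilon\delta^2$. In particular, any valid error bound $|\tilde\delta_j^2-\delta_j^2|\le\hat q$ with $\hat q\le\varepsilon\delta^2$ yields (1).

**Error with respect to the Newton step.** Here we seek an output $\hat\Delta$ such that
$$\|\hat\Delta-\Delta\|_H\le\varepsilon\|\Delta\|_H. \tag{2}$$

Let $d\to\infty$, with $n$ and $t$ depending on $d$. For either task, call $\varepsilon$ *attainable* if some $(r,t)$-procedures succeed with probability tending to one, uniformly over admissible inputs. The *optimal error* is the infimum of the attainable values.

### 1.3. Related Work and Contributions

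Bootstrap error estimates have also been developed for sketched least squares (Lopes et al., 2018) and sketched ridge regression (Narahara et al., 2026). Liu & Schäfer (2026) use the iterated bootstrap to reduce bias when the sketch has at least a constant multiple of $d$ rows. Lower bounds for sketched least-squares solutions appear in Pilanci & Wainwright (2016) and Bartan & Pilanci (2022).

For samples alone, the closest work is that of Kong & Valiant (2018); see also Verzelen & Gassiat (2018). They estimate explained variance by combining unbiased moment estimates with polynomial approximation. For well-conditioned covariances, they show that the required sample size has exponent $1-\Theta(1/\log(1/\varepsilon))$ in $d$. Our upper bound applies their moment estimator to a Krylov vector.

For products alone, the link between moments and error estimation is classical (Golub & Meurant, 2010), as is the optimality of Krylov methods among deterministic algorithms (Nemirovsky, 1992). Lower bounds for randomized algorithms were given by Simchowitz et al. (2018), Braverman et al. (2020) and Chewi et al. (2023). From the first of these we take the idea of adaptively querying a spiked Gaussian matrix. Celentano et al. (2020) obtain exact limits for a fixed number of first-order iterations in spiked models, which is close in spirit to our Proposition 1.

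Our main contribution is a lower bound for a sketch and adaptive products *used together*, with the exact constant and the exact sketch-size thresholds. We know of no earlier result of this kind for $r\ge1$. The proof repeatedly integrates a score function by parts under the posterior distribution. The resulting recursion has the form of the recursion for free Wick products (Biane & Speicher, 1998) and of the Onsager correction in message passing (Bayati & Montanari, 2011).

**Notation.** The Euclidean and operator norms are both written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|v\|_H^2=v^\top Hv$. The Chebyshev polynomials satisfy $T_j(\cos\phi)=\cos j\phi$. The letter $c$ denotes a constant that may change between lines. It may depend on parameters held fixed, but not on $n$, $d$, $t$ or the procedure.

## 2. Methods

This section describes a procedure that attains the optimal error.

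### 2.1. Moment Methods in Brief

Define
$$\omega_K=1\big/T_{K+1}\big(\tfrac{\kappa+1}{\kappa-1}\big),$$
and define a polynomial $p_K$ of degree $K$ by
$$1-(\lambda+\gamma)\,p_K(\lambda)=\omega_K\,T_{K+1}(1-2\lambda/\Lambda). \tag{3}$$
This is possible because the right side equals $1$ at $\lambda=-\gamma$. Since $|T_{K+1}|\le1$ on $[-1,1]$,
$$|g^\top p_K(\Sigma)g-\delta^2|\le\omega_K\delta^2,\qquad \|p_K(\Sigma)g-\Delta\|_H\le\omega_K\|\Delta\|_H. \tag{4}$$
For the decrement, it therefore suffices to estimate the moments $m_j=g^\top\Sigma^jg$ for $j\le K$.

### 2.2. Error Estimation from Gradients and a Sketch

**Algorithm 1** (Decrement estimation)

> **Input:** The gradient $g$, integers $r$ and $k$, and the rows $z_1,\dots,z_t$ of $\sqrt t\,SC$.
>
> - Compute $u_i=\Sigma^ig$ for $i\le r$, using $r$ gradient evaluations.
> - For $0\le j\le2r$, set $\hat m_j=u_{\lfloor j/2\rfloor}^\top u_{\lceil j/2\rceil}$.
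> - Set $y_i=z_i^\top u_r$ and $G_{il}=z_i^\top z_l\,1\{i<l\}$.
> - For $1\le j\le k$, set $\hat m_{2r+j}=y^\top G^{j-1}y\big/\binom tj$.
>
> **Return:** $\hat\delta^2=\sum_j\pi_j\hat m_j$, where $p_{2r+k}(\lambda)=\sum_j\pi_j\lambda^j$.

### 2.3. Computational Cost

A product with $G$ can be formed from running sums in $O(td)$ operations. Beyond forming the sketch and the gradients, Algorithm 1 therefore costs $O(ktd+rd)$, independently of $n$.

## 3. Theory

**Theoretical setup.** Throughout, $\gamma>0$, $\kappa>1$ and the integers $r\ge0$ and $k\ge1$ are fixed. The following is our main result.

**Theorem 1.** *Fix $c_0>0$ and $0<\varepsilon<\omega_{2r+k}$. There are constants $\alpha_0>0$ and $d_0$ such that the following holds whenever $n\ge d\ge d_0$ and*
$$t\le c_0\,d^{\,1-1/(k+1)} .$$
*For every $(r,t)$-procedure, there is an admissible input on which*
$$\mathbb P\big(|\hat\delta^2-\delta^2|>\varepsilon\delta^2\big)\ge\alpha_0 .$$

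**Remarks.** The difficulty is not caused by a few influential rows. When $d$ divides $n$, the hard matrices can be chosen with row norms equal up to a factor $1+o(1)$ and with $\|C\|_F^2\asymp d$ (Appendix A). Their ridge coherence is then at most $\kappa+o(1)$, and $d^\gamma\asymp d$. Thus no method with a bounded number of iterations can estimate the error consistently if the exponent $6$ in the sketch size of Chen & Lopes is replaced by a number below $1$.

The matching upper bound uses a moment condition on the sketch.

**Assumption 1.** *The vectors $z_i$ are i.i.d. copies of a vector $z$ with $\mathbb Ezz^\top=\Sigma$. There is a constant $c_1$ such that, for $r\le j<r+k$ and all symmetric matrices $B$,*
$$\mathbb E(z^\top\Sigma^jg)^4\le c_1\|g\|^4,\qquad \mathbb E(z^\top Bz)^2\le c_1d\,\|B\|_F^2 .$$

**Remarks.** A Gaussian sketch satisfies this assumption on *every* admissible input. Indeed, $z\sim N(0,\Sigma)$ gives $\mathbb E(z^\top v)^4\le3\Lambda^2\|v\|^4$ and $\mathbb E(z^\top Bz)^2\le(d+2)\Lambda^2\|B\|_F^2$. Under uniform sampling, $\|z\|^2\le\kappa\gamma\mu^\gamma d^\gamma$, so bounded coherence implies the second inequality. The first then asks that the vectors $C\Sigma^jg$ be spread over the rows.

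**Theorem 2.** *Suppose Assumption 1 holds for an admissible input, and $k\le t\le d$. For every $\eta>0$, the output of Algorithm 1 satisfies*
$$\mathbb P\big(|\hat\delta^2-\delta^2|>(\omega_{2r+k}+\eta)\delta^2\big)\le\frac{c\,d^{k-1}}{\eta^2\,t^k}.$$

Combining Theorem 1 with Theorem 2 for a Gaussian sketch gives the exact trade-off.

**Corollary 1.** *If $t/d^{1-1/k}\to\infty$ and $t=O(d^{1-1/(k+1)})$, then the optimal error in (1) is $\omega_{2r+k}$. For $t=\lfloor d^{\,\nu}\rfloor$ with $0<\nu<1$, this applies with $k=\lceil\nu/(1-\nu)\rceil$.*

Raising $k$ by two therefore has exactly the effect of one more gradient.

**Comparison with the Newton step.** By (4), the vector $p_r(\Sigma)g$ achieves error $\omega_r$ in (2) without any sketch. A sketch with $o(d)$ rows cannot improve on this.

**Proposition 1.** *If $t=o(d)$, then the optimal error in (2) is $\omega_r$.*

**Remarks on scope.** The constant $\alpha_0$ depends on the fixed parameters, and our proof gives a very small value. We do not obtain the exact error at a prescribed confidence level such as $0.95$. The results also do not cover growing $r$ or $\kappa$, data-dependent sketches, or GIANT, whose workers jointly hold $n$ rows.

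## 4. Numerical Illustration

The table evaluates the limits in Corollary 1 and Proposition 1 for $\kappa=9$, where $\omega_K=2/(2^{K+1}+2^{-K-1})$. The entries come from this formula, not from simulation.

| Gradients $r$ | Decrement, $t=d^{1/2}$ | Decrement, $t=d^{2/3}$ | Decrement, $t=d^{3/4}$ | Step, any $t=o(d)$ |
|---|---|---|---|---|
| 0 | 0.471 | 0.246 | 0.125 | 0.800 |
| 1 | 0.125 | 0.062 | 0.031 | 0.471 |
| 2 | 0.031 | 0.016 | 0.008 | 0.246 |

## References

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Bartan, B. and Pilanci, M. Distributed sketching for randomized optimization: Exact characterization, concentration and lower bounds. arXiv:2203.09755, 2022.

Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

Biane, P. and Speicher, R. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Relat. Fields*, 1998.

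Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.

Chen, J. X. T. and Lopes, M. E. Estimating the error of randomized Newton methods: A bootstrap approach. *ICML*, 2020.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Golub, G. H. and Meurant, G. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. Full version: arXiv:1805.01626.

Liu, Y. and Schäfer, F. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

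Lopes, M. E., Wang, S., and Mahoney, M. W. Error estimation for randomized least-squares algorithms via the bootstrap. *ICML*, 2018.

Narahara, A., Kawashima, T., and Kanamori, T. Bootstrap error estimation and sketch-size selection for sketched ridge regression. arXiv:2608.15478, 2026.

Nemirovsky, A. S. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

Pilanci, M. and Wainwright, M. J. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.*, 2017.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

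Verzelen, N. and Gassiat, E. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

## Appendix A. The Hard Inputs

We plant a weighted path in a Gaussian matrix, so that the last edge of the path changes the decrement. Appendix B rewrites the score for that edge using bilinear forms of high degree in the observed noise. Appendix C shows that these forms are small, and Appendix D completes the lower bounds.

By rescaling, take $\gamma=1$. Fix an integer $K\ge1$.

**Two paths.** For $0\le\theta\le\theta_1:=1/\sqrt2$, let $J_\theta$ be the symmetric tridiagonal matrix indexed by $0,\dots,K+1$, with zero diagonal and off-diagonal entries
$$\tfrac1{\sqrt2},\ \underbrace{\tfrac12,\dots,\tfrac12}_{K-1},\ \theta .$$
Let $e_0,\dots,e_{K+1}$ be the standard basis. The vector
$$\big(1,\ \sqrt2\cos\phi,\ \dots,\ \sqrt2\cos K\phi,\ \cos(K+1)\phi\big) \tag{5}$$
is an eigenvector with eigenvalue $\cos\phi$ in two cases:

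- $\theta=0$ and $\cos(K+1)\phi=0$. This gives all eigenvectors except $e_{K+1}$.
- $\theta=\theta_1$ and $\sin(K+1)\phi=0$. This gives all eigenvectors.

So $\|J_\theta\|\le1$ in both cases. Moreover, $T_{K+1}(1-2\cos^2\phi)=(-1)^{K+1}\cos(2(K+1)\phi)$. Hence $T_{K+1}(I-2J_\theta^2)e_0=\pm e_0$, with opposite signs in the two cases.

Let $F(\theta)=e_0^\top(I+\Lambda J_\theta^2)^{-1}e_0$. By (3), in these two cases
$$e_0^\top p_K(\Lambda J_\theta^2)e_0=(1\mp\omega_K)F(\theta).$$
The left side does not depend on $\theta$, because a closed walk from $0$ of length at most $2K$ cannot use the last edge. Therefore
$$\frac{\max\{F(0),F(\theta_1)\}}{\min\{F(0),F(\theta_1)\}}=\frac{1+\omega_K}{1-\omega_K}. \tag{6}$$

**Planting the path.** Let $V=V_0\oplus V_1$ be the sum of two copies of $\mathbb R^d$, with orthogonal projections $I_0$ and $I_1$. Subscripts of $V_j$ and $I_j$ are read modulo $2$. Draw independent vectors $x_j\sim N(0,I_j/d)$ for $0\le j\le K+1$. Independently, draw a $d\times d$ matrix $W$ with i.i.d. $N(0,1/d)$ entries.

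Fix $\sigma\in(0,1/3)$, put $\beta_j=(1-3\sigma)\sigma^{-1}[J_\theta]_{j-1,j}$, and define
$$\Theta=\sum_{j=1}^{K+1}\beta_j\,(x_{j-1}x_j^\top+x_jx_{j-1}^\top),\qquad N=\begin{pmatrix}0&W^\top\\ W&0\end{pmatrix},\qquad X=\Theta+N .$$
The input consists of $g=x_0$ and the block $C$ of $\sigma\sqrt\Lambda\,X$ that maps $V_0$ to $V_1$. Denote the resulting law by $\mathbb P_\theta$.

As $d\to\infty$, the Gram matrix of $\mathbf x=[x_0,\dots,x_{K+1}]$ tends to the identity and $\|N\|\to2$, in probability. Let $\theta\in\{0,\theta_1\}$. With probability tending to one, we have $\|\sigma X\|\le1$ and $\|\sigma X-\mathbf xJ_\theta\mathbf x^\top\|\le6\sigma$. Hence, with probability tending to one, the input is admissible and
$$x_i^\top H^{-1}x_j=e_i^\top(I+\Lambda J_\theta^2)^{-1}e_j+O(\sigma)\qquad(i,j\text{ even}), \tag{7}$$
where the implied constant depends only on $\kappa$.

For $n>d$, replace $C$ by $UC$, where $U\in\mathbb R^{n\times d}$ is fixed and has orthonormal columns. This preserves $H$, and $SU$ is an oblivious sketch of $C$. So it suffices to treat $n=d$.

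All rows of $C$ have norm $\sigma\sqrt\Lambda\,(1+o(1))$ with probability tending to one. If $d$ divides $n$, taking $U$ to be a stack of scaled identity matrices gives the inputs described after Theorem 1.

## Appendix B. Integration by Parts Under the Posterior

Since the input is now random, it suffices to consider deterministic procedures. Adding rows can only help a procedure, so we assume $\sqrt d\le t\le d/2$ and $\operatorname{rank}S=t$. Put $\tau=t/d$. Constants may now depend on $K$ and $\sigma$, but not on $\theta$.

**What the queries reveal.** The sketch reveals $X$ on a fixed $t$-dimensional subspace $\mathcal S\subset V_1$, with projection $I_{\mathcal S}$. A product with $H$ can be simulated by two products with $X$. After Gram–Schmidt, we may thus assume that the procedure observes $Xq_1,\dots,Xq_{2r}$ for adaptively chosen orthonormal vectors $q_i\in V_{i-1}$, all orthogonal to $\mathcal S$. Let $\mathcal T$ be the full transcript, including $x_0$.

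Define
$$P_i=I-I_{\mathcal S}-\sum_{l\le i}q_lq_l^\top,\qquad P=P_{2r},\qquad \Pi(B)=B-PBP .$$
The transcript determines $\Pi(X)$. The noise in this observed part is
$$M=\Pi(N)=\bar M+\sum_{i=1}^{2r}(q_ih_i^\top+h_iq_i^\top), \tag{8}$$
where $\bar M=N-P_0NP_0$ and $h_i=P_{i-1}Nq_i$.

Orthogonal components of a standard Gaussian vector are independent. By induction on $i$, given $\mathbf x$ and the observations through query $i$, the matrix $P_iNP_i$ is distributed as $P_iN'P_i$ for an independent copy $N'$ of $N$. This has two consequences.

First, after adding independent Gaussian coordinates along earlier queries, we can write
$$h_i=\eta_i-\sum_{l<i}(q_l^\top\eta_i)\,q_l,\qquad \eta_i\sim N(0,P_0I_i/d). \tag{9}$$
Here $\eta_i$ is independent of $(\mathbf x,\bar M,\eta_1,\dots,\eta_{i-1})$, and these variables determine $q_1,\dots,q_i$.

Second, given $\mathbf x$, the likelihood ratio of $X$ against the model $\Theta=0$ is $\exp(\frac d2\langle\Theta,X\rangle-\frac d4\|\Theta\|_F^2)$. Averaging over the unobserved block replaces $\Theta$ and $X$ by $\Pi(\Theta)$ and $\Pi(X)$. So the density of $(x_1,\dots,x_{K+1})$ given $\mathcal T$ is proportional to
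$$\exp\Big(-\tfrac d2\sum_{j\ge1}\|x_j\|^2-\tfrac d4\|M\|_F^2\Big),\qquad M=\Pi(X)-\Pi(\Theta). \tag{10}$$
In this formula $P$ and $\Pi(X)$ are constants, however the queries were chosen.

**A polynomial recursion.** Let $\chi_i=\mathbb E\|\eta_i\|^2$, which is $1-\tau$ for odd $i$ and $1$ for even $i$. Set
$$D=I-P+\tau I_0P=\bar D+\sum_i\chi_i\,q_iq_i^\top,\qquad \bar D=I_{\mathcal S}+\tau I_0 . \tag{11}$$
Define symmetric matrices $Q_\ell$ and $\bar Q_\ell$ by the formal power series
$$\Gamma(s)=(I-sM+s^2D)^{-1}=\sum_{\ell\ge0} s^\ell Q_\ell,\qquad \bar\Gamma(s)=(I-s\bar M+s^2\bar D)^{-1}=\sum_{\ell\ge0} s^\ell\bar Q_\ell .$$
Thus $Q_{-1}=0$, $Q_0=I$ and $Q_{\ell+1}=MQ_\ell-DQ_{\ell-1}$.

Let $\Xi$ be the maximum of $|\operatorname{tr}(I_iQ_a)|$ and $|\operatorname{tr}(I_iPQ_a)|$ over $i\in\{0,1\}$ and $1\le a\le2K+2$. Put $y_j=\beta_jx_{j-1}+\beta_{j+1}x_{j+1}$, omitting the second term when $j=K+1$.

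**Lemma 1.** *Let $1\le j\le K+1$ and $0\le\ell\le2K+1$. Suppose either that $v$ is a function of $\mathcal T$ with $\|v\|\le3$, or that $v\in\{x_0,\dots,x_{K+1}\}$ and $\ell\ge1$. Then*
$$\mathbb E\big[d\,x_j^\top Q_\ell v\,\big|\,\mathcal T\big]=\mathbb E\big[d\,y_j^\top Q_{\ell+1}v+\rho\,\big|\,\mathcal T\big],$$
*where $|\rho|\le c\,(1+\Xi)\big(1+\|N\|+\sum_i\|x_i\|\big)^c$.*

*Proof.* In a direction $u\in V_j$, the derivative of $M$ with respect to $x_j$ is $\dot M=-\Pi(uy_j^\top+y_ju^\top)$. The logarithm of (10) therefore has gradient $-d\,x_j+d\,My_j$. Integrating the polynomial vector field $I_jQ_\ell v$ by parts gives
$$\mathbb E[d\,x_j^\top Q_\ell v\mid\mathcal T]=\mathbb E\big[d\,y_j^\top MQ_\ell v+\operatorname{div}_{x_j}(I_jQ_\ell v)\mid\mathcal T\big].$$

The generating function gives $\dot Q_\ell=\sum_{a+b=\ell-1}Q_a\dot MQ_b$. Summing over an orthonormal basis of $V_j$, the divergence equals
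$$1\{v=x_j\}\operatorname{tr}(I_jQ_\ell)-\sum_{a+b=\ell-1}y_j^\top\Big[\operatorname{tr}(I_jQ_a)I-\operatorname{tr}(I_jPQ_a)P+Q_aI_j-PQ_aI_jP\Big]Q_bv .$$

We have $\operatorname{tr}(I_0P)=d-r$ and $\operatorname{tr}(I_1P)=d-t-r$. Since $y_j\in V_{j+1}$, the two trace terms with $a=0$ contribute $-y_j^\top(dD+rP)Q_{\ell-1}v$. The part containing $D$ combines with $d\,y_j^\top MQ_\ell v$ to give $d\,y_j^\top Q_{\ell+1}v$. Every remaining term obeys the stated bound, because $\|M\|\le2\|N\|$ and $\|D\|\le1$. ∎

## Appendix C. Bounds on the Polynomials

We use four standard facts. In the first two, $\zeta$ is a standard Gaussian vector and $z>0$.

- **(F1)** If $\varphi$ is $L$-Lipschitz, then $|\varphi(\zeta)-\mathbb E\varphi(\zeta)|\le L\sqrt{2z}$ with probability at least $1-2e^{-z}$.
- **(F2)** For a fixed matrix $B$, we have $|\zeta^\top B\zeta-\operatorname{tr}B|\le c(\sqrt z\|B\|_F+z\|B\|)$ with probability at least $1-2e^{-z}$ (Rudelson & Vershynin, 2013).

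In the other two, $Z$ is a $t\times d$ matrix with i.i.d. $N(0,1/d)$ entries and $t\le d$.

- **(F3)** All singular values of $Z$ are within $\sqrt\tau+y$ of $1$ with probability at least $1-2e^{-dy^2/2}$ (Davidson & Szarek, 2001).
- **(F4)** Let $\nu_\tau$ be the Marchenko–Pastur law. Its transform $m(w)=\int(w-\lambda)^{-1}d\nu_\tau(\lambda)$ is the solution of $\tau wm^2-(w+\tau-1)m+1=0$ with $m\sim1/w$ at infinity (Bai & Silverstein, 2010). Moreover,
$$\Big|\mathbb E\operatorname{tr}(ZZ^\top)^j-t\int\lambda^jd\nu_\tau\Big|\le(2j-1)!!.$$

For the last bound, each pairing in Wick's formula contributes $t^ad^{b-j}$ with $a+b\le j+1$. The pairings with equality give the Marchenko–Pastur term, and each other pairing contributes at most $1$.

In the rest of this appendix, $1\le z\le\sqrt d$ and $\xi=\sqrt{z/d}$. Call an event *likely* if it has probability at least $1-ce^{-z/2}$. All polynomial degrees are at most $2K+2$, and constants do not depend on $z$.

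**Lemma 2.** *It is likely that*
$$\|\bar Q_a\|\le c,\qquad \|\bar Q_a\|_F\le c\sqrt d\,\tau^{a/4}\quad(a\ge0),\qquad |\operatorname{tr}(I_i\bar Q_a)|\le c\sqrt z\quad(a\ge1).$$
*Also, $\bar Q_a$ vanishes on $V_1\ominus\mathcal S$ for $a\ge1$.*

*Proof.* The last claim holds because $\bar M$ and $\bar D$ vanish on that subspace. Let $Z:V_0\to\mathcal S$ be the nonzero block of $\bar M$. Put $u=s^2$, $Y=ZZ^\top-(1+\tau)I$ and
$$R=\big((1+u)(1+\tau u)I-uZZ^\top\big)^{-1}=(I-uY+\tau u^2I)^{-1}.$$
Block inversion on $V_0\oplus\mathcal S$ gives
$$\bar\Gamma(s)=\begin{pmatrix}(1+\tau u)^{-1}(I+uZ^\top RZ)&sZ^\top R\\ sRZ&(1+\tau u)R\end{pmatrix}.$$

By (F3) with $y=\sqrt\tau$, it is likely that $\|Z\|\le3$ and $\|Y\|\le c\sqrt\tau$. The coefficient of $u^j$ in $R$ then has operator norm at most $c\tau^{j/2}$. As it is a $t\times t$ matrix, its Frobenius norm is at most $c\sqrt d\,\tau^{(j+1)/2}$. Both norm bounds follow block by block.

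The traces of the diagonal blocks are
$$\frac{d-t}{1+\tau u}+(1+u)\operatorname{tr}R\qquad\text{and}\qquad(1+\tau u)\operatorname{tr}R. \tag{12}$$
At $w=(1+u)(1+\tau u)/u$, the equation in (F4) gives $m(w)=u/(1+\tau u)$. If the spectral distribution of $ZZ^\top$ were exactly $\nu_\tau$, we would thus have $\operatorname{tr}R=t/(1+\tau u)$. The two series in (12) would then be the constants $d$ and $t$. Their actual nonconstant coefficients are therefore bounded linear combinations of the differences
$$\operatorname{tr}(ZZ^\top)^j-t\int\lambda^jd\nu_\tau.$$

By (F4), these differences have bounded means. The function $\operatorname{tr}(ZZ^\top)^j$ is $c\sqrt d$-Lipschitz in the Frobenius norm on the convex set $\{\|Z\|\le3\}$. Composing it with the projection onto that set changes it with probability at most $2e^{-d/2}$. By Cauchy–Schwarz, this changes its mean by $O(1)$. Since the entries have variance $1/d$, (F1) completes the proof. ∎

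The next lemma is where the number of queries enters.

**Lemma 3.** *It is likely that $\|N\|\le3$, that $\|x_i\|\le3$ for all $i$, that $\Xi\le c\sqrt z$, and that for all $i,j$,*
$$|x_i^\top Q_\ell x_j|\le c\,\xi\,\big(\tau^{(\ell-4r)/4}+\xi\big)\qquad(\ell>4r), \tag{13}$$
$$\|Q_\ell x_i\|\le c\,\big(\tau^{(\ell-2r)/4}+\xi\big)\qquad(\ell>2r). \tag{14}$$

*Proof.* The first two claims follow from (F3) and (F1). On that event, $M-\bar M$, $D-\bar D$ and $P-P_0$ have bounded rank and norm. The same is then true of $Q_a-\bar Q_a$, so Lemma 2 gives the bound on $\Xi$.

*Step 1: expansion.* By (8) and (11),
$$\Gamma=\sum_{p\ge0}\bar\Gamma(B\bar\Gamma)^p,\qquad B=s\sum_i(q_ih_i^\top+h_iq_i^\top)-s^2\sum_i\chi_iq_iq_i^\top .$$
Call $q_ih_i^\top$ and $h_iq_i^\top$ *letters*. Regard each occurrence of $-s^2\chi_iq_iq_i^\top$ as the two letters $q_ih_i^\top$ and $h_iq_i^\top$, with the scalar $h_i^\top\bar\Gamma h_i$ between them replaced by $-\chi_i$. Each letter has only one $h$-end, so such pairs cannot overlap.

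It follows that $v^\top Q_\ell v'$ is a sum of a bounded number of products of the following kind. A product has $p$ letters and $p+1$ scalar factors, which we call *junctions*. A junction has the form $u^\top\bar Q_au'$, where $u$ and $u'$ are adjacent ends among $v$, the letters and $v'$. The degrees $a$ sum to $\ell-p$. When $u=u'=h_i$ and $a=0$, the junction has the centered value $\|h_i\|^2-\chi_i$.

*Step 2: junction bounds.* Let $u,u'$ range over the Gaussian vectors $x_i$ and $\eta_i$, which are mutually independent and independent of $\bar M$. By Lemma 2, (F1) and (F2), it is likely that
$$\|\bar Q_au\|\le c(\tau^{a/4}+\xi),\qquad \big|u^\top\bar Q_au'-\mathbb E[u^\top\bar Q_au'\mid\bar M]\big|\le c\,\xi(\tau^{a/4}+\xi).$$
The conditional mean is zero if $u\ne u'$. If $u=u'$ and $a\ge1$, its absolute value is at most $c\sqrt z/d\le c\xi^2$. If $u=u'=\eta_i$ and $a=0$, it equals $\chi_i$.

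For $l\le i$, the vector $\eta_i$ is independent of $(\bar M,q_l)$. So it is also likely that $|\eta_i^\top\bar Q_aq_l|\le c\xi$ for all $l\le i$. In particular, the coefficients $q_l^\top\eta_i$ in (9) are $O(\xi)$.

Call the $x_i$ and $h_i$ *noise ends*, and call the $q_i$ *query ends*. Substituting (9) gives the following bounds on the absolute value of a junction of degree $a$.

| Type of junction | Bound |
|---|---|
| query–query | $c$ |
| noise–query | $c(\tau^{a/4}+\xi)$ |
| $h_i$–$q_l$ with $l\le i$ (called *backward*) | $c\xi$ |
| noise–noise | $c\xi(\tau^{a/4}+\xi)$ |

The last row excludes $x_i^\top\bar Q_0x_i$, which can occur only when $\ell=0$. All four bounds are at most a constant.

*Step 3: counting.* A product in $x_i^\top Q_\ell x_j$ has $p+2$ noise ends and $p$ query ends. So the number of noise–noise junctions exceeds the number of query–query junctions by one. If there are at least two noise–noise junctions, or if there is a backward junction, then the product is at most $c\xi^2$ in absolute value.

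Otherwise there is exactly one noise–noise junction, and all others are noise–query and not backward. Read from either outer end toward the noise–noise junction. Each letter is entered at $q_l$ and left at $h_l$, and the indices $l$ strictly increase. Each side therefore has at most $2r$ letters, so $p\le4r$. The product is at most $c\xi(\tau^{(\ell-p)/4}+\xi)$, which proves (13).

For (14), expand $x_i^\top Q_\ell v'$ for an arbitrary unit vector $v'$, treated as a query end with index $2r+1$. The first two rows of the table use only norm bounds, so they hold uniformly in $v'$. A product with a noise–noise or backward junction is at most $c\xi$. In any other product, all junctions are noise–query and the indices increase from left to right. Hence $p\le2r$, and (14) follows. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 1.** Take $K=2r+k$. By (6), the two intervals
$$[(1-\varepsilon)F(\theta),\,(1+\varepsilon)F(\theta)],\qquad\theta\in\{0,\theta_1\},$$
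are disjoint. By (7), we can fix $\sigma$ small enough that a fixed threshold separates the outputs satisfying (1) under $\mathbb P_0$ from those satisfying (1) under $\mathbb P_{\theta_1}$, outside events of probability $o(1)$. Let $\mathcal E$ be the event that $\hat\delta^2$ falls on the side belonging to $\theta_1$. Put $\psi(\theta)=\mathbb P_\theta(\mathcal E)$.

*The score.* Differentiate the Gaussian likelihood of $X$ given $\mathbf x$, and use $\mathbb E[N\mid\mathbf x,\mathcal T]=M$. This gives
$$\psi'(\theta)=\tfrac{1-3\sigma}{\sigma}\ \mathbb E_\theta\big[1_{\mathcal E}\ d\,x_{K+1}^\top Q_1x_K\big].$$

Each application of Lemma 1 replaces an end $x_j$ by its neighbors on the path and raises the degree by one. This is allowed as long as $j\ge1$. We may therefore apply the lemma $K+1$ times at the end that starts from $x_{K+1}$. Since $Q_\ell$ is symmetric, we may then apply it $K$ times at the end that starts from $x_K$. The result is
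$$\psi'(\theta)=\mathbb E_\theta[1_{\mathcal E}\,L],\qquad L=d\sum_{i,j}a_{ij}\,x_i^\top Q_{2K+2}x_j+\rho,$$
where the $a_{ij}$ are bounded constants and $\rho$ obeys the bound in Lemma 1.

We have $2K+2-4r=2(k+1)$, and $d\tau^{k+1}=t^{k+1}/d^k\le c$. The latter bound remains true after enlarging $t$ to $\lceil\sqrt d\rceil$, because $k\ge1$. By Lemma 3, for $1\le z\le\sqrt d$,
$$|L|\le c\Big(\sqrt{z\,d\,\tau^{k+1}}+z\Big)\le cz\qquad\text{with probability at least }1-ce^{-z/2}.$$
Also $\mathbb E_\theta L^2\le cd^2$, since $|L|/d$ is bounded by a fixed polynomial in $\|N\|$ and the $\|x_i\|$.

*Integrating the score bound.* Integrate the tail bound for $|L|$ up to $c\sqrt d$, and use Cauchy–Schwarz beyond that point. For large $d$, this gives
$$|\psi'|\le\int_0^\infty\min\{\psi,\,ce^{-y/c}\}\,dy+c\,d\,e^{-\sqrt d/4}\le c\,\psi\log(e/\psi)+1/d .$$
Put $\tilde\psi=\psi+1/d$, which lies in $(0,2]$. Then $|\tilde\psi'|\le c\,\tilde\psi\log(e^2/\tilde\psi)$, so $\log\log(e^2/\tilde\psi)$ is $c$-Lipschitz in $\theta$. Hence there is a constant $\alpha_1\in(0,1/2)$ such that, for large $d$,
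$$\psi(\theta_1)\ge\tfrac12\quad\Longrightarrow\quad\psi(0)\ge\alpha_1 .$$

Now draw the input from $\frac12(\mathbb P_0+\mathbb P_{\theta_1})$. For every deterministic procedure, the probability that the input is admissible and (1) fails is at least $\alpha_1/2-o(1)$. The $o(1)$ term does not depend on the procedure. Averaging over the randomness of a general procedure, including $S$, proves the theorem with $\alpha_0=\alpha_1/4$. ∎

**Proof of Proposition 1.** Only the lower bound remains. Fix $\varepsilon<\omega_r$, and take $K=2r+1$ and $\theta=\theta_1$. Write $J=J_{\theta_1}$, $F=F(\theta_1)$ and $H_J=I+\Lambda J^2$.

By (5), the matrix $T_{r+1}(I-2J^2)=(-1)^{r+1}T_{K+1}(J)$ has square $I$, and it maps $e_0$ to $\bar v=(-1)^{r+1}e_{K+1}$. Also $\bar v^\top p_r(\Lambda J^2)e_0=0$, because $2r<K+1$. Hence (3) gives
$$\bar v^\top H_J^{-1}\bar v=F,\qquad \bar v^\top H_J^{-1}e_0=\omega_rF .$$

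Let $v=(-1)^{r+1}x_{K+1}$. By (7), outside an event of probability $o(1)$, any output satisfying (2) has
$$v^\top\hat\Delta\ \ge\ v^\top\Delta-\varepsilon\|v\|_{H^{-1}}\|\Delta\|_H\ \ge\ (\omega_r-\varepsilon)F-O(\sigma).$$
Fix $\sigma$ so that the right side is at least a constant $c_2>0$. Such an output also has $\|\hat\Delta\|\le2\|g\|$, and $\|g\|\to1$. So we may replace $\hat\Delta$ by zero whenever its norm exceeds $3$.

Apply Lemma 1 to $x_{K+1}^\top Q_0\hat\Delta$ a total of $K+1=2r+2$ times. Then use (14) and the bound on $\Xi$ with $z=\sqrt d$, handling the exceptional event by Cauchy–Schwarz. This gives
$$|\mathbb E\,v^\top\hat\Delta|\le c\big(\sqrt\tau+d^{-1/4}\big)\to0 ,$$
uniformly over procedures.

If $\alpha$ is the failure probability, then also $\mathbb E\,v^\top\hat\Delta\ge c_2(1-\alpha)-3\alpha-o(1)$. Therefore $\alpha\ge c_2/(3+c_2)-o(1)$, and $\varepsilon$ is not attainable. ∎

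## Appendix E. Proof of Theorem 2

By homogeneity, take $\|g\|=1$. For $1\le j\le k$,
$$\hat m_{2r+j}=\binom tj^{-1}\sum_{i_1<\dots<i_j}u_r^\top(z_{i_1}z_{i_1}^\top)\cdots(z_{i_j}z_{i_j}^\top)\,u_r ,$$
which is unbiased for $m_{2r+j}$.

Write each factor as $\Sigma+(z_iz_i^\top-\Sigma)$, and group the terms by the set of indices that carry a centered factor. Different groups are orthogonal. A given set of $p\ge1$ indices lies in a fraction at most $(j/t)^p$ of the tuples.

Centering in each variable is an orthogonal projection in $L^2$. So each term in a group of size $p$ has second moment at most
$$\mathbb E\big[(v^\top z_1)^2(z_1^\top A_1z_2)^2\cdots(z_{p-1}^\top A_{p-1}z_p)^2(z_p^\top v')^2\big]. \tag{15}$$
Here the $A_l$ are powers of $\Sigma$ of degree less than $k$, and $v,v'\in\{\Sigma^ig:r\le i<r+k\}$.

For $p=1$, Assumption 1 bounds (15) by $c_1$. For $p\ge2$, define
$$B_v=\mathbb E[(z^\top v)^2zz^\top],\qquad \Phi(B)=\mathbb E[(z^\top Bz)zz^\top].$$
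Pairing these with an arbitrary symmetric matrix and using Cauchy–Schwarz gives $\|B_v\|_F\le c_1\sqrt d$ and $\|\Phi(B)\|_F\le c_1d\|B\|_F$.

Now integrate out $z_1,\dots,z_p$ in order. This expresses (15) as the inner product of $B_{v'}$ with a matrix obtained from $B_v$ by $p-2$ applications of $\Phi$ and by the maps $B\mapsto A_lBA_l$. Hence (15) is at most $cd^{p-1}$, and
$$\operatorname{var}(\hat m_{2r+j})\le c\sum_{p=1}^j\binom tp\Big(\frac jt\Big)^{2p}d^{p-1}\le\frac{c\,d^{k-1}}{t^k}.$$

Thus $\hat\delta^2$ has mean $g^\top p_{2r+k}(\Sigma)g$ and variance at most $cd^{k-1}/t^k$. Since $\delta^2\ge1/(\kappa\gamma)$, the theorem follows from (4) and Chebyshev's inequality. ∎
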